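\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\title{Minimax Drift Estimation from the First Passage Times of I.I.D. Paths of a Non-Autonomous Fractional Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $Y_t=\int_0^tQ_0(s)ds+B_t$, where $B$ is a fractional Brownian motion of known Hurst parameter $H\in(0,1)$. We estimate $Q_0$ on $[0,1]$ when each of $N$ independent copies of $Y$ is known only through the first time it reaches a barrier. Either the initial distance to the barrier is random, with a known density which is smooth and positive on $[0,\infty)$, or it is a known constant and $Q_0$ is known on an initial time interval. In both cases, the minimax mean integrated squared error on a Sobolev ball of regularity $\beta\geqslant1$ is of exact order $N^{-2\beta/(2\beta+3-2H)}$. It is attained by a minimum distance estimator over this ball. The main step is a stability inequality for the inverse first passage problem, whose proof uses no Markov property. If all the crossing times are recorded, and the initial distance has a known smooth positive density on $\R$, the minimax rate becomes $N^{-2\beta/(2\beta+2-H)}$. The results apply to default times in a non-autonomous Black-Scholes model and to threshold exceedances of a fractional volatility.
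\end{abstract}

\section{Introduction}

Nonparametric drift estimation from independent copies of a process observed on a fixed time interval has developed quickly in recent years. For diffusions, see Comte and Genon-Catalot \cite{CGC} on projection least squares estimators and Denis et al. \cite{DDM} on a ridge estimator. For fractional noise, see Comte and Marie \cite{CM}. This framework makes it possible to learn a drift which depends on time. Marie \cite{MARIE} does so for the equation
\begin{equation}\label{sde}
dX_t=V(X_t)(b_0(t)dt+\sigma(t)dB_t),
\end{equation}
where $B$ is a fractional Brownian motion (fBm) of Hurst parameter $H\geqslant1/2$, by transforming each path into a drifted Molchan martingale. These methods need the paths, or fine discretizations of them. As observed in \cite{MARIE}, independent copies of a price path are not available in practice, and the substitute proposed there is to cut one long path into pieces.

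In many populations, what is recorded for each individual is not a path but the date of an event, such as the default of a firm (see Black and Cox \cite{BC}, Hull and White \cite{HW}). Recovering a drift, or equivalently a moving barrier, from the distribution of such a date is the \emph{inverse first passage problem}. For Brownian motion and diffusions, see Anulova \cite{ANULOVA} on existence, Chen et al. \cite{CCCS} and Ekstr\"om and Janson \cite{EJ} on uniqueness, and Zucca and Sacerdote \cite{ZS} on numerical methods. These works rest on the Markov property, through a free boundary problem, an optimal stopping problem or an integral equation. For $H\neq1/2$, the first passage distribution is not explicit even without drift, and we know of no earlier stability estimate or rate of estimation.

\medskip
Consider
\begin{equation}\label{model}
Y_t=\int_0^tQ_0(s)ds+B_t\quad\text{and}\quad\tau=\inf\{t\in[0,1]:Y_t\geqslant\zeta\},
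\end{equation}
where $B$ is a fBm of known Hurst parameter $H\in(0,1)$, the initial distance $\zeta$ to the barrier is independent of $B$, and $\inf\emptyset=\infty$. When $\sigma$ is constant, the passage times of \eqref{sde} are of this form (see Section \ref{sec_appl}). We observe $N$ independent copies $\tau^1,\dots,\tau^N$ of $\tau$. The law of $\zeta$ is known. Either it has a smooth positive density on $[0,\infty)$, or $\zeta$ is constant and $Q_0$ is known near $0$ (see Assumption \ref{ass}). Our main result is that, on a Sobolev ball $\mathcal Q_\beta$ of regularity $\beta\geqslant1$,
\[
\inf_{\widetilde Q}\sup_{Q_0\in\mathcal Q_\beta}\E[\|\widetilde Q-Q_0\|_2^2]\asymp N^{-2\beta/(2\beta+3-2H)}
\]
(Theorems \ref{thm_upper} and \ref{thm_lower}). With complete paths and $H\geqslant1/2$, the optimal rate is $N^{-2\beta/(2\beta+2-2H)}$ (see Wang \cite{WANG}). So, reducing each path to a single number only adds $1$ to the denominator of the exponent. If $\zeta$ has a smooth positive density on $\R$ and all the crossing times of the barrier are observed, the rate is $N^{-2\beta/(2\beta+2-H)}$ (Theorem \ref{thm_sign}).

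The upper bound comes from a stability inequality (Theorem \ref{thm_stab}). Let $h$ be the difference of the primitives of two admissible drifts. We show that the difference of the two first passage distributions, tested against $h$ times a fixed weight, dominates the squared Sobolev norm of order $H/2$ of $h$. In particular, the distribution of $\tau$ determines the drift. The proof writes this pairing as a sum of squares over the intervals on which the running maximum of $Y$ is flat, up to a lower order term. This identity is related to the monotonicity of the Skorokhod problem (see Tanaka \cite{TANAKA}).

We then need the exact order of the intensity of these intervals, which is a persistence problem. The persistence exponent $1-H$ of the fBm is due to Molchan \cite{MOLCHAN}. It was refined by Aurzada et al. \cite{AGP}, whose record counting argument we use, and sharp asymptotics are the subject of the recent preprint \cite{SHARP}. We claim no priority on persistence estimates as such. The weighted versions needed here are proved directly from log-concavity and an inequality of Harg\'e \cite{HARGE}. The description of local maxima by a shift and scale invariant measure follows Shen \cite{SHEN}.

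\medskip
Section \ref{sec_est} defines the estimator. Section \ref{sec_fbm} establishes the estimates on the fBm. Section \ref{sec_risk} contains the stability inequality and the risk bounds. Section \ref{sec_appl} returns to Equation \eqref{sde} and to two financial models.

\medskip\noindent
\textbf{Notations:}
\begin{itemize}
\item The fBm $B$ is indexed by $\R$, with $B_0=0$ and covariance function $R$.
\item $\|.\|_2$ is the norm of $\mathbb L^2([0,1],dt)$, and $\|.\|_{\mathbb W^\beta}$ is the norm of the Sobolev-Slobodeckij space $\mathbb W_2^\beta([0,1])$. The norm of order $H/2$ is written
\[
\|h\|_\star^2:=\|h\|_2^2+\iint_{[0,1]^2}\frac{(h(t)-h(s))^2}{|t-s|^{1+H}}dsdt.
\]
\item $F_Q(t):=\int_0^tQ(s)ds$.
\item $\mathcal I_m$ is the partition of $(0,1]$ into the intervals $((k-1)/m,k/m]$, and $\Pi_m$ is the orthogonal projection onto the step functions on $\mathcal I_m$.
\item $c$ and $C$ are positive constants which may change from line to line. Unless otherwise stated, they depend only on $H$ and on the objects fixed in Assumption \ref{ass} and in \eqref{class}.
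\end{itemize}

\section{A minimum distance estimator of the map $Q_0$}\label{sec_est}

We work in either of the two following settings.

\begin{assumption}\label{ass}
One of the following conditions holds.
\begin{itemize}
\item[\rm(R)] \emph{Random start.} The distribution function $G$ of $\zeta$ is known and of class $C^2$ on $[0,\infty)$. On this half-line, $g:=G'$ is positive, and $g$ and $g'$ are bounded. In this case, $t_0:=0$ and $Q_*:=0$.
\item[\rm(D)] \emph{Deterministic start.} $\zeta=a$ is a known positive constant, and $Q_0$ coincides with a known function $Q_*$ on $[0,t_0]$ for some $t_0\in(0,1)$.
\end{itemize}
\end{assumption}

Gaussian and exponential distributions fulfill (R). Given $\beta\geqslant1$ and $L>\|Q_*\|_{\mathbb W^\beta}$, the parameter set is
\begin{equation}\label{class}
\mathcal Q_\beta:=\{Q:\|Q\|_{\mathbb W^\beta}\leqslant L\text{ and }Q=Q_*\text{ on }(0,t_0)\}.
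\end{equation}
It is convex, and compact in $\mathbb L^2([0,1],dt)$. The functions $F_Q$, $Q\in\mathcal Q_\beta$, are uniformly Lipschitz.

\medskip\noindent
\textbf{Remark.} With a deterministic start, some restriction near $0$ is needed to get a polynomial rate on the whole of $[0,1]$. Indeed, $\P[\tau\leqslant t]\leqslant C\exp(-ct^{-2H})$. So, with high probability, a perturbation of $F_{Q_0}$ supported in $[0,c(\log N)^{-1/(2H)}]$ changes none of the $N$ observations.

\subsection{The objective function}

Let $P_Q$ be the restriction to $(t_0,1]$ of the distribution of $\tau$ when $Q_0=Q$. Let $\widehat P_N$ be the restriction to $(t_0,1]$ of the empirical distribution of $\tau^1,\dots,\tau^N$. Two finite measures on $(0,1]$ are compared through their histograms at all the dyadic scales:
\[
D(P,P')^2:=\sup_{j\geqslant0}\sum_{I\in\mathcal I_{2^j}}(P(I)-P'(I))^2.
\]
The objective function is $\gamma_N(Q):=D(\widehat P_N,P_Q)$.

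\subsection{The minimum distance estimator}

The function $\gamma_N$ is continuous on the compact set $\mathcal Q_\beta$ (see Subsection \ref{sub_rep}). So, there is a measurable choice of
\begin{equation}\label{estimator}
\widehat Q_N\in\arg\min_{Q\in\mathcal Q_\beta}\gamma_N(Q).
\end{equation}
This estimator depends on $H$, on $\mathcal Q_\beta$ and on the law of $\zeta$. It involves no bandwidth or dimension. Adaptation to $\beta$ and numerical aspects are not studied here.

\section{Records and peaks of the fractional Brownian motion}\label{sec_fbm}

For $x\in C^0(\R;\R)$, $s\in\R$ and $\Lambda>0$, set $x^{s,\Lambda}_u:=\Lambda^{-H}(x_{s+\Lambda u}-x_s)$. The processes $B^{s,\Lambda}$ and $(B_{-u})_{u\in\R}$ have the same law as $B$. Fix $H'\in((2H-1)\vee0,H)$, and consider the seminorms
\[
\Gamma(x):=\sup_{u\neq v}\frac{|x_u-x_v|}{|u-v|^{H'}(1+|u|+|v|)^{1-H'}}
\quad\text{and}\quad
O(x):=\sup_{|u|\leqslant1}|x_u|.
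\]
The $H'$-H\"older seminorm of $B$ on $[-2^k,2^k]$ is distributed as $2^{k(H-H')}$ times that on $[-1,1]$. Summing over $k$ gives $\E[\Gamma(B)^2]<\infty$. Moreover,
\begin{equation}\label{quasi}
c\,\Gamma(x)\leqslant\Gamma(x^{s,\Lambda})\leqslant C\,\Gamma(x)\quad\text{whenever }|s|\leqslant2\text{ and }\Lambda\in[1/2,2].
\end{equation}

\subsection{The process conditioned to stay below a barrier}

For $f\in\R^n$, let $K_f:=\{B_j\leqslant f_j\ ;\ j=1,\dots,n\}$ and $\Psi(f):=\log\P[K_f]$. The function $\Psi$ is smooth and nondecreasing, and it is concave by Pr\'ekopa's theorem. Set
\[
\nu_j(f):=\partial_j\Psi(f)\geqslant0\quad\text{and}\quad e_f(u):=\E[B_u|K_f].
\]
Harg\'e's inequality \cite{HARGE} states that, for a centered Gaussian vector $X$, a convex set $K$ of positive probability and a convex function $\Theta$,
\[
\E[\Theta(X-\E[X|X\in K])\,|\,X\in K]\leqslant\E[\Theta(X)].
\]
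The path $B$ is the sum of a linear function of $(B_1,\dots,B_n)$ and of an independent process. Hence, for convex functionals $\Theta$ of the whole path,
\begin{equation}\label{harge}
\E[\Theta(B-e_f)|K_f]\leqslant\E[\Theta(B)].
\end{equation}
The next lemma controls the conditional mean, uniformly in $n$.

\begin{lemma}\label{lem_rep}
There is a constant $C$, depending only on $H$, such that for every $n\geqslant1$ and $f\in[-1,\infty)^n$,
\[
\sum_{j\in J_k}\nu_j(f)\leqslant C2^{-kH}\quad\text{and}\quad|e_f(u)-e_f(v)|\leqslant C|u-v|^H
\]
for all $k\geqslant0$ and $u,v\in\R$, where $J_k:=[2^k,2^{k+1})\cap\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
By Gaussian integration by parts,
\begin{equation}\label{ibp}
e_f(u)=-\sum_{j=1}^nR(u,j)\nu_j(f).
\end{equation}
Fix $k$ with $J_k\neq\emptyset$. Set $\nu:=\sum_{j\in J_k}\nu_j(f)$, $\varsigma:=2^{kH}$ and $Z:=\max_{j\in J_k}(B_j-f_j)$. We may assume $\nu>0$. By concavity, for $z\geqslant0$,
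\[
\P[Z\leqslant-z|K_f]=\exp(\Psi(f-z\1_{J_k})-\Psi(f))\leqslant e^{-\nu z}.
\]
So, $\E[Z|K_f]\geqslant-1/\nu$. On the other hand, $R(i,j)\geqslant0$ for all $i,j\geqslant1$, and $R(i,j)\geqslant\varsigma^2/2$ for $i,j\in J_k$. Then \eqref{ibp} gives $e_f(i)\leqslant-\varsigma^2\nu/2$ for $i\in J_k$. By \eqref{harge},
\[
\E[Z|K_f]\leqslant\E\Big[\max_{j\in J_k}B_j\Big]+\max_{j\in J_k}(e_f(j)-f_j)\leqslant C\varsigma-\frac{\varsigma^2\nu}2+1.
\]
Therefore $\varsigma\nu/2\leqslant C+1+1/(\varsigma\nu)$, which proves the first claim.

Let $d:=|u-v|$. The quantity $|R(u,j)-R(v,j)|$ is at most $(d\wedge j)^{2H}$ if $H\leqslant1/2$, and at most $C(d\wedge j)(d\vee j)^{2H-1}$ if $H>1/2$. In both cases,
\[
|R(u,j)-R(v,j)|\leqslant Cd^Hj^H\Big(\frac dj\wedge\frac jd\Big)^{H\wedge(1-H)}.
\]
Inserting this in \eqref{ibp} and summing over the blocks $J_k$ proves the second claim.
\end{proof}

\begin{proposition}\label{prop_pers}
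For $x,l\geqslant0$ and $n\geqslant1$, consider
\[
A_n:=\{B_j\leqslant O(B)+x+ljn^{H-1}\ ;\ j=1,\dots,n\}.
\]
There is a constant $C$, depending only on $H$, $x$ and $l$, such that for all $n\geqslant1$ and $\Lambda>0$,
\[
\E[(1+O(B)^2+\Gamma(B^{0,\Lambda}))\1_{A_n}]\leqslant Cn^{H-1}.
\]
\end{proposition}

\begin{proof}
Let $p_n:=\P[B_1\leqslant0,\dots,B_n\leqslant0]$ and $B_n^*:=\max_{0\leqslant j\leqslant n}B_j$. The concavity of $\Psi$ at $(-1,\dots,-1)$ and Lemma \ref{lem_rep} give the first inequality below, and time reversal gives the equality:
\[
p_n\leqslant C\,\P[B_1\leqslant-1,\dots,B_n\leqslant-1]=C\,\P[B_n\geqslant B_{n-1}^*+1]\leqslant C\,\E[B_n^*-B_{n-1}^*].
\]
Since $(p_n)$ is nonincreasing, $np_n\leqslant C\E[B_n^*]\leqslant Cn^H$.

For $k\geqslant0$, let $f^k_j:=k+1+x+ljn^{H-1}$. By the concavity of $\Psi$ at $0$ and Lemma \ref{lem_rep},
\[
\P[K_{f^k}]\leqslant p_n\exp\Big(\sum_{j=1}^n\nu_j(0)f_j^k\Big)\leqslant Cn^{H-1}e^{Ck}.
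\]
Lemma \ref{lem_rep} also bounds $O(e_{f^k})$ and $\Gamma(e_{f^k}^{0,\Lambda})$, uniformly in $k$, $n$ and $\Lambda$. So, by \eqref{harge} and Fernique's theorem,
\[
\E[e^{cO(B)^2}+\Gamma(B^{0,\Lambda})^2|K_{f^k}]\leqslant C.
\]
Let $W:=1+O(B)^2+\Gamma(B^{0,\Lambda})$. Since $A_n\cap\{k\leqslant O(B)<k+1\}\subset K_{f^k}$, the Cauchy-Schwarz inequality yields
\[
\E[W\1_{A_n}]\leqslant\sum_{k\geqslant0}\P[K_{f^k}]\,\E[W\1_{O(B)\geqslant k}|K_{f^k}]\leqslant Cn^{H-1}\sum_{k\geqslant0}e^{Ck-ck^2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor_rec}
Let $F$ be $l$-Lipschitz on $[0,1]$, and let $I=[t,t+\ell]\subset[0,1]$ with $0<\ell\leqslant t$. Let $u$ be a continuous function supported in $I$ with $|u|\leqslant x\ell^H$. Set $Y:=F+u+B$ and $M_s:=\max_{[0,s]}Y$. Then, for $p\in\{1,2\}$,
\[
\P[\exists s\in I:Y_s=M_s]\leqslant C(\ell/t)^{1-H}\quad\text{and}\quad\E[(M_{t+\ell}-M_t)^p]\leqslant C\ell^{pH}(\ell/t)^{1-H},
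\]
where $C$ depends only on $H$, $x$ and $l$.
\end{corollary}

\begin{proof}
Consider the fBm $X_v:=\ell^{-H}(B_{t-\ell v}-B_t)$ and $n:=\lfloor t/\ell\rfloor$. Then
\[
M_{t+\ell}-M_t\leqslant\max_IY-Y_t\leqslant\ell^H(O(X)+x+l).
\]
If $Y_s=M_s$ for some $s\in I$, which is the case when $M_{t+\ell}>M_t$, then $Y_{t-j\ell}\leqslant\max_IY$ for $j\leqslant n$. Since $\ell\leqslant1/n$, this implies $X_j\leqslant O(X)+x+l+ljn^{H-1}$. Proposition \ref{prop_pers} applies.
\end{proof}

\subsection{The flat intervals of the running maximum}

For a continuous path $x$, let $\mathcal E(x)$ be the set of pairs $0<s<t$ such that $x_s=x_t=\max_{[0,s]}x$ and $x<x_s$ on $(s,t)$. The following bound replaces the excursion theory of the Brownian motion.

\begin{proposition}\label{prop_peaks}
There are $c,A>0$, depending only on $H$, such that for every Borel function $\Theta\geqslant0$ supported in $\{0<s<t<2\}$,
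\[
\E\Big[\1_{\Gamma(B)\leqslant A}\sum_{(s,t)\in\mathcal E(B)}\Theta(s,t)\Big]\geqslant c\iint\Theta(s,t)\frac{t^{H-1}}{(t-s)^{1+H}}dsdt.
\]
\end{proposition}

\begin{proof}
The proof has three steps.

\medskip\noindent
\textbf{Step 1.} Say that $s\in\R$ is a \emph{peak} if
\[
r(s):=\inf\{v>0:B_{s+v}\geqslant B_s\}\quad\text{and}\quad\rho(s):=\sup\{v\geqslant0:B\leqslant B_s\text{ on }[s-v,s]\}
\]
are both positive. Almost surely, $r(s)<\infty$ for every peak. Two peaks at which $r\wedge\rho\geqslant v$ are at least $v$ apart.

For $\lambda>0$, consider the points $(s,r(s))$, where $s$ is a peak with $\rho(s)\geqslant\lambda r(s)$. Their intensity measure is locally finite on $\R\times(0,\infty)$. It is invariant under the translations of $s$ and under the dilations of $(s,r)$. Hence it equals $\kappa(\lambda)r^{-2}dsdr$, where $\kappa$ is finite and nonincreasing. For the same reason, those of these points which also satisfy $\Gamma(B^{s,\Lambda r(s)})>A_0$ have intensity $\kappa(\lambda,\Lambda,A_0)r^{-2}dsdr$.

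Let $\lambda\geqslant2$ and $\Lambda\geqslant1/2$. At most two such points lie in $[0,1]\times[1,2]$. If there is one, then $B_{-j}\leqslant O(B)$ for $1\leqslant j\leqslant\lambda-1$, and $\Gamma(B^{s,\Lambda r(s)})\leqslant C\Gamma(B^{0,\Lambda})$ by \eqref{quasi}. So, by Proposition \ref{prop_pers} and Markov's inequality,
\begin{equation}\label{kappa_up}
\kappa(\lambda)\leqslant C\lambda^{H-1}\quad\text{and}\quad\kappa(\lambda,\Lambda,A_0)\leqslant CA_0^{-1}\lambda^{H-1}.
\end{equation}

\noindent
\textbf{Step 2.} Let us show that $\kappa(\lambda)\geqslant c\lambda^{H-1}$ for $\lambda\geqslant2$. Set $M_t:=\max_{[0,t]}B$, and let $\theta$ be the last maximizer of $B$ on $[0,1]$. For $\delta\leqslant1/2$, self-similarity gives $\E[M_1-M_{1-\delta}]\geqslant c\delta$, and Corollary \ref{cor_rec} gives $\E[(M_1-M_{1-\delta})^2]\leqslant C\delta^{1+H}$. By the Cauchy-Schwarz inequality,
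\[
\P[\theta\geqslant1-\delta]\geqslant\P[M_1>M_{1-\delta}]\geqslant c\delta^{1-H}.
\]
By Corollary \ref{cor_rec} again, $\theta<1$ almost surely. Moreover, $\theta=s\in(0,1)$ if and only if $s$ is a peak with $\rho(s)\geqslant s$ and $r(s)>1-s$. By Step 1, the density of $\theta$ on $(0,1)$ is therefore
\[
s\longmapsto\int_{1-s}^\infty\kappa(s/r)\frac{dr}{r^2}=\frac1s\int_0^{s/(1-s)}\kappa(y)dy.
\]
In particular $\int_0^2\kappa<\infty$, and then $\int_0^\lambda\kappa\leqslant C\lambda^H$ by \eqref{kappa_up}. Integrating the density over $[1-\delta,1]$,
\[
c\delta^{1-H}\leqslant\int_0^\infty\kappa(y)\Big(\delta\wedge\frac1y\Big)dy.
\]
Take $\delta=\eta/\lambda$ with $\eta\in(0,1)$, and split the integral at $\lambda$ and at $1/(\eta\delta)$. By \eqref{kappa_up} and the monotonicity of $\kappa$,
\[
c\delta^{1-H}\leqslant C\eta^H\delta^{1-H}+\frac{\kappa(\lambda)}\eta+C\eta^{1-H}\delta^{1-H}.
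\]
A small enough $\eta$ gives the claim. By \eqref{kappa_up}, we can now fix $A_0$ such that
\begin{equation}\label{kappa_good}
\kappa(\lambda)-\kappa(\lambda,\Lambda,A_0)\geqslant c\lambda^{H-1}\quad\text{for all }\lambda\geqslant2\text{ and }\Lambda\geqslant1/2.
\end{equation}

\noindent
\textbf{Step 3.} Write $r=t-s$. The set $\{0<s<t<2\}$ is partitioned by the conditions $t/r\in[\lambda/2,\lambda)$ and $\Lambda r\in[1/2,1)$, where $\lambda\geqslant2$ and $\Lambda\geqslant1/2$ are powers of $2$. So, we may assume that $\Theta$ is supported in one of these pieces.

Consider a peak $s$ with $(s,s+r(s))$ in this piece, $\rho(s)\geqslant\lambda r(s)$ and $\Gamma(B^{s,\Lambda r(s)})\leqslant A_0$. Then $\rho(s)\geqslant s$, so that $(s,s+r(s))\in\mathcal E(B)$. Also $\Gamma(B)\leqslant A:=CA_0$ by \eqref{quasi}. By \eqref{kappa_good}, the intensity of these peaks is at least $c\lambda^{H-1}r^{-2}\geqslant ct^{H-1}r^{-1-H}$.
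\end{proof}

To add a drift, we use a pathwise form of the Cameron-Martin theorem.

\begin{lemma}\label{lem_cm}
Let $F\in\mathbb W_2^2(\R)$ be supported in $[-1,2]$, with $F(0)=0$. The law of $F+B$ has the density $\exp(\xi_F-\|F\|_{\mathcal H}^2/2)$ with respect to the law of $B$. Here $\|F\|_{\mathcal H}^2=\E[\xi_F(B)^2]=c_H\int|\widehat F(z)|^2|z|^{2H+1}dz$, and $\xi_F$ is a linear functional such that
\[
|\xi_F(x)|\leqslant C\|F\|_{\mathbb W_2^2(\R)}\Gamma(x).
\]
\end{lemma}

\begin{proof}
Let $\Delta_rx(u):=x_{u+r}-2x_u+x_{u-r}$ and
\[
\xi_F(x):=c_H'\int_0^\infty\int_\R\Delta_rF(u)\Delta_rx(u)\,du\,\frac{dr}{r^{2H+2}}.
\]
The inner integral is bounded by $C\|F\|_{\mathbb W_2^2(\R)}\Gamma(x)$ times $r^{2+H'}$ if $r\leqslant1$, and times $r$ if $r\geqslant1$. Since $H'>2H-1$, the announced bound follows. The spectral density of $B$ is proportional to $|z|^{-2H-1}$, and $\int_0^\infty(2\cos(zr)-2)^2r^{-2H-2}dr$ is proportional to $|z|^{2H+1}$. So, for a suitable $c_H'$, Fourier inversion gives $\E[\xi_F(B)B_t]=F(t)-F(0)=F(t)$, and Plancherel's identity gives the variance. The Cameron-Martin theorem concludes.
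\end{proof}

From now on, each $F_Q$, $Q\in\mathcal Q_\beta$, is extended to $\R$ as in Lemma \ref{lem_cm}, with a norm bounded uniformly in $Q$.

\section{Stability and risk bounds}\label{sec_risk}

\subsection{A representation of the distribution of $\tau$}\label{sub_rep}

We first put the two cases of Assumption \ref{ass} in a common form. Let $F=F_Q$.

Under (R), set $\varepsilon:=0$, $Y':=F+B$ and $\mathfrak f:=0$.

Under (D), we extract a random start from the noise. With $A$ as in Proposition \ref{prop_peaks}, fix $\varepsilon\in(0,t_0/2]$ such that $2A\varepsilon^{H'}\leqslant a$. Fix a smooth function $\pi:\R\to[0,1]$, supported in $[0,2]$, positive on $(0,\varepsilon]$ and equal to $1$ on $[\varepsilon,1]$. The coordinate of $B$ along $\pi$ is a centered Gaussian variable of variance $\|\pi\|_{\mathcal H}^{-2}$, which we split into two independent halves. Thus we may write $B=B'+\eta\pi$, where $\eta\sim\mathcal N(0,\|\pi\|_{\mathcal H}^{-2}/2)$ is independent of $B'$. The law of $B'$ has the density
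\begin{equation}\label{dens}
\sqrt2\exp\big(-\xi_\pi^2/(2\|\pi\|_{\mathcal H}^2)\big)
\end{equation}
with respect to the law of $B$. Set
\[
Y':=F+B'\quad\text{and}\quad\mathfrak f:=a-\inf_{0<u\leqslant\varepsilon}\frac{a-Y'_u}{\pi(u)}\geqslant Y'_\varepsilon.
\]
Let $G$ and $g$ denote the distribution function and the density of the Gaussian variable $a-\eta$. Note that $\tau\leqslant\varepsilon$ if and only if $a-\eta\leqslant\mathfrak f$, and that $Y=Y'+\eta$ on $[\varepsilon,1]$.

In both cases, $\mathfrak f$ does not depend on the values of $F$ on $[t_0,1]$, and
\begin{equation}\label{rep}
\P[\tau\leqslant t]=\E[G(M_t)]\quad\text{for }t\in[\varepsilon,1],\quad\text{where}\quad M_t:=\mathfrak f\vee\max_{[\varepsilon,t]}Y'.
\end{equation}
Let $\mathcal E'$ be the set of the connected components $(s,t)$ of $\{u>\varepsilon:Y'_u<M_u\}$.

\begin{lemma}\label{lem_M}
Under Assumption \ref{ass}, the following holds uniformly in $Q\in\mathcal Q_\beta$.
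\begin{enumerate}
\item Let $I=[t,t+\ell]\subset[t_0,1]$. Then $\E[M_{t+\ell}-M_t]\leqslant C\ell^H$. If $\ell\leqslant t-\varepsilon$, then $\E[M_{t+\ell}-M_t]\leqslant C\ell t^{H-1}$. The latter bound, as well as \eqref{rep}, remains true when $F$ is replaced by $F+u$, where $u$ is continuous, supported in $I$, and $|u|\leqslant C\ell^H$.
\item Almost surely, $\{t\in[\varepsilon,1]:Y'_t=M_t\}$ is Lebesgue negligible and does not contain $1$.
\item For every Borel function $\Theta\geqslant0$ supported in $\{t_0/2<s<t<2\}$,
\[
\E\Big[\sum_{(s,t)\in\mathcal E'}g(M_s)\Theta(s,t)\Big]\geqslant c\iint\Theta(s,t)\frac{t^{H-1}}{(t-s)^{1+H}}dsdt.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The increments of $M$ are at most those of $t\mapsto\max_{[\varepsilon,t]}Y'$, which are at most the oscillations of $Y'$. The density \eqref{dens} is bounded by $\sqrt2$. So, the first two claims follow from Corollary \ref{cor_rec}, with the time origin moved to $\varepsilon$, and from Fubini's theorem.

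By Lemma \ref{lem_cm} and \eqref{dens}, the law of $Y'$ has a density with respect to the law of $B$ which is bounded below on $\{\Gamma\leqslant A\}$. Hence Proposition \ref{prop_peaks} holds for $Y'$, with another constant $c$. Assume $\Gamma(Y')\leqslant A$, and let $(s,t)\in\mathcal E(Y')$ with $t_0/2<s<2$. Then $0\leqslant Y'_s\leqslant C$, so that $g(Y'_s)\geqslant c$. It remains to check that $Y'_s\geqslant\mathfrak f$, since then $M_s=Y'_s$ and $(s,t)\in\mathcal E'$.

This is obvious under (R). Under (D), it means that
\[
Y'_u+(a-Y'_s)\pi(u)\leqslant a\quad\text{for every }u\in(0,\varepsilon].
\]
If $Y'_s\leqslant a$, this follows from $Y'_u\leqslant Y'_s$ and $\pi\leqslant1$. If $Y'_s>a$, it follows from $Y'_u\leqslant2A\varepsilon^{H'}\leqslant a$.
\end{proof}

By \eqref{rep} and Lemma \ref{lem_M}, for every $I\in\mathcal I_m$,
\begin{equation}\label{cell}
P_Q(I)\leqslant Cm^{-H}\quad\text{and}\quad|P_{Q_1}(I)-P_{Q_2}(I)|\leqslant C\|Q_1-Q_2\|_2.
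\end{equation}
So, $D(P_{Q_1},P_{Q_2})^2\leqslant C\sup_j(2^{-jH}\wedge2^j\|Q_1-Q_2\|_2^2)$, and $\gamma_N$ is continuous as announced.

\subsection{The stability inequality}

\begin{theorem}\label{thm_stab}
Under Assumption \ref{ass}, there are $\alpha\geqslant1$ and $c>0$ such that, for all $Q_1,Q_2\in\mathcal Q_\beta$,
\[
\int_{(t_0,1]}e^{-\alpha t^H}h(t)\,(P_{Q_1}-P_{Q_2})(dt)\geqslant c\|h\|_\star^2,\quad\text{where}\quad h:=F_{Q_1}-F_{Q_2}.
\]
In particular, $Q\mapsto P_Q$ is one-to-one on $\mathcal Q_\beta$.
\end{theorem}

\begin{proof}
Set $w(t):=e^{-\alpha t^H}$ and $\phi:=wh$. Note that $h$ vanishes on $[0,t_0]$, and in particular at $\varepsilon$.

\medskip\noindent
\textbf{Step 1.} For $v\in[0,1]$, let $M^v$ be the process in \eqref{rep} associated with $Q_2+v(Q_1-Q_2)\in\mathcal Q_\beta$. Let $\theta_t^v$ be the last time in $[\varepsilon,t]$ at which the corresponding $Y'$ equals $M^v$, with $\theta_t^v:=\varepsilon$ if there is none. The function $v\mapsto M_t^v$ is a maximum of affine functions, and $h(\theta_t^v)$ is one of its subgradients at $v$. So, by \eqref{rep},
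\[
(P_{Q_1}-P_{Q_2})((0,t])=\int_0^1\E[g(M_t^v)h(\theta_t^v)]dv\quad\text{for }t\in[\varepsilon,1].
\]
An integration by parts in $t$ gives
\[
\int\phi\,d(P_{Q_1}-P_{Q_2})=\int_0^1\E[\Xi^v]dv,
\]
where
\[
\Xi^v:=\phi(1)g(M_1^v)h(\theta_1^v)-\int_\varepsilon^1\phi'(t)g(M_t^v)h(\theta_t^v)dt.
\]
It suffices to prove that $\E[\Xi^v]\geqslant c\|h\|_\star^2$ for each $v$. We fix $v$ and drop it from the notation.

\medskip\noindent
\textbf{Step 2.} Let $\overline w:=w\1_{[0,1]}$. On each $(s,t)\in\mathcal E'$, we have $M=M_s$ and $\theta=s$. By Lemma \ref{lem_M}.2, these intervals cover the point $1$ and almost all of $[\varepsilon,1]$. Therefore
\[
\Xi=\sum g(M_s)h(s)\big(w(s)h(s)-\overline w(t)h(t)\big),
\]
where the sums run over the $(s,t)\in\mathcal E'$ with $s<1$, and converge absolutely. Now,
\begin{align*}
2h(s)\big(w(s)h(s)-\overline w(t)h(t)\big)&=\overline w(t)(h(t)-h(s))^2+(w(s)-\overline w(t))h(s)^2\\
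&\quad+\big(w(s)h(s)^2-\overline w(t)h(t)^2\big).
\end{align*}
With $\chi:=wh^2$, the terms in the second line, multiplied by $g(M_s)$, add up to
\[
\chi(1)g(M_1)-\int_\varepsilon^1\chi'(t)g(M_t)dt=\int_\varepsilon^1\chi(t)g'(M_t)dM_t.
\]
We obtain the energy identity
\begin{equation}\label{energy}
2\Xi=\sum g(M_s)\Big[\overline w(t)(h(t)-h(s))^2+(w(s)-\overline w(t))h(s)^2\Big]+\int_{t_0}^1wh^2g'(M)dM.
\end{equation}
Both terms in the brackets are nonnegative.

\medskip\noindent
\textbf{Step 3.} In this step, the constants do not depend on $\alpha\geqslant1$ until it is fixed. By Lemma \ref{lem_M}.1, the expectation of the last term of \eqref{energy} is at least
\[
-C\int_{t_0}^1w(s)h(s)^2s^{H-1}ds.
\]
For $s\in(0,1)$, set $r_s:=s\min(1,(\alpha s^H)^{-1})$, so that $\alpha s^{H-1}r_s\leqslant1$. If $t-s\in[r_s/2,r_s]$, then $t\leqslant2s<2$ and
\[
w(s)-\overline w(t)\geqslant w(s)-w(t)\geqslant cw(s)\alpha s^{H-1}r_s.
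\]
Moreover, $\alpha s^{H-1}r_s^{1-H}=\alpha\min(1,(\alpha s^H)^{H-1})\geqslant\alpha^H$. Hence
\[
\int_s^2(w(s)-\overline w(t))\frac{t^{H-1}}{(t-s)^{1+H}}dt\geqslant c\alpha^Hw(s)s^{H-1}.
\]
By Lemma \ref{lem_M}.3,
\[
2\E[\Xi]\geqslant ce^{-\alpha}\iint_{t_0/2<s<t\leqslant1}\frac{(h(t)-h(s))^2}{(t-s)^{1+H}}dsdt+(c\alpha^H-C)\int_{t_0}^1w(s)h(s)^2s^{H-1}ds.
\]
Fix $\alpha$ such that $c\alpha^H-C\geqslant1$. Under (D), the pairs with $s\leqslant t_0/2$ contribute at most $C\|h\|_2^2$ to $\|h\|_\star^2$, because $h$ vanishes on $[0,t_0]$. So, in both cases, $\E[\Xi]\geqslant c\|h\|_\star^2$.
\end{proof}

We shall use three classical inequalities. The first two are
\begin{equation}\label{haar}
\|f-\Pi_mf\|_2^2=\frac m2\sum_{I\in\mathcal I_m}\iint_{I^2}(f(t)-f(s))^2dsdt\leqslant\min\big(m^{-H}\|f\|_\star^2,\ m^{-2}\|f'\|_2^2\big).
\end{equation}
For the third, recall that $\|h'\|_2\leqslant C(\|h-\int_0^1h\|_2+|h'|_\beta)$, where $|.|_\beta$ is the seminorm of highest order in $\mathbb W_2^\beta$. Rescaling this on each $I\in\mathcal I_m$ and summing gives
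\begin{equation}\label{interp}
\|h'\|_2^2\leqslant C\big(m^2\|h-\Pi_mh\|_2^2+m^{-2\beta}\|h'\|_{\mathbb W^\beta}^2\big).
\end{equation}

\begin{corollary}\label{cor_stab}
Under Assumption \ref{ass}, for all $Q_1,Q_2\in\mathcal Q_\beta$ and $m\in\mathbb N^*$,
\[
\|Q_1-Q_2\|_2^2\leqslant C\big(m^{3-2H}D(P_{Q_1},P_{Q_2})^2+m^{-2\beta}\big).
\]
\end{corollary}

\begin{proof}
Keep the notation $h$, $w$, $\phi$, and set $x:=\|h\|_\star$, $y:=\|h'\|_2$ and $D:=D(P_{Q_1},P_{Q_2})$. Since $w$ is $H$-H\"older continuous, $\|\phi\|_\star\leqslant Cx$. Since $|h(t)|\leqslant yt^{1/2}$ and $|w'(t)|\leqslant Ct^{H-1}$, we also have $\|\phi'\|_2\leqslant Cy$.

A step function $f$ on $\mathcal I_{2^j}$ satisfies $|\int f\,d(P_{Q_1}-P_{Q_2})|\leqslant D2^{j/2}\|f\|_2$. Apply this to each term of the uniformly convergent series
\[
\phi=\Pi_1\phi+\sum_{j\geqslant1}(\Pi_{2^j}-\Pi_{2^{j-1}})\phi.
\]
By Theorem \ref{thm_stab} and \eqref{haar},
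\[
x^2\leqslant CD\Big(x+\sum_{j\geqslant1}2^{j/2}\min(2^{-jH/2}x,2^{-j}y)\Big)\leqslant CD\big(m^{(1-H)/2}x+m^{-1/2}y\big).
\]
By \eqref{haar} and \eqref{interp}, $y\leqslant C(m^{1-H/2}x+m^{-\beta})$. Inserting this above and using Young's inequality,
\[
x^2\leqslant C(m^{1-H}D^2+m^{H-2-2\beta}).
\]
Then $y^2\leqslant C(m^{3-2H}D^2+m^{-2\beta})$.
\end{proof}

\subsection{Risk bound on the minimum distance estimator}

\begin{theorem}\label{thm_upper}
Under Assumption \ref{ass}, for every $H\in(0,1)$ and $\beta\geqslant1$, there is a constant $C$, not depending on $N$, such that
\[
\sup_{Q_0\in\mathcal Q_\beta}\E[\|\widehat Q_N-Q_0\|_2^2]\leqslant CN^{-2\beta/(2\beta+3-2H)}.
\]
\end{theorem}

\begin{proof}
Fix $j\geqslant0$, and consider the centered i.i.d. vectors
\[
Z_i:=(\1_{\tau^i\in I\cap(t_0,1]}-P_{Q_0}(I))_{I\in\mathcal I_{2^j}}.
\]
They satisfy $|Z_i|^2\leqslant2$. Their covariance matrix $\Sigma$ has trace at most $1$, and its spectral norm is at most $\max_IP_{Q_0}(I)\leqslant C2^{-jH}$ by \eqref{cell}. So,
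\[
N\sum_{I\in\mathcal I_{2^j}}(\widehat P_N(I)-P_{Q_0}(I))^2\leqslant2+U_j\quad\text{with}\quad U_j:=\frac1N\sum_{i\neq i'}\langle Z_i,Z_{i'}\rangle,
\]
and $\E[U_j^2]\leqslant2\,{\rm trace}(\Sigma^2)\leqslant C2^{-jH}$. Therefore
\[
N\E[\gamma_N(Q_0)^2]\leqslant2+\sum_{j\geqslant0}\E[|U_j|]\leqslant C.
\]
By \eqref{estimator} and the triangle inequality, $D(P_{\widehat Q_N},P_{Q_0})\leqslant2\gamma_N(Q_0)$. Corollary \ref{cor_stab} gives
\[
\E[\|\widehat Q_N-Q_0\|_2^2]\leqslant C\Big(\frac{m^{3-2H}}N+m^{-2\beta}\Big)
\]
for every $m\in\mathbb N^*$. Take $m=\lceil N^{1/(2\beta+3-2H)}\rceil$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm_lower}
Under Assumption \ref{ass}, for every $H\in(0,1)$ and $\beta\geqslant1$, there is a constant $c>0$, not depending on $N$, such that
\[
\inf_{\widetilde Q}\sup_{Q_0\in\mathcal Q_\beta}\E[\|\widetilde Q-Q_0\|_2^2]\geqslant cN^{-2\beta/(2\beta+3-2H)}.
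\]
The infimum is over all the estimators based on $(\tau^i,\zeta^i)_{1\leqslant i\leqslant N}$. So, observing the initial distances does not improve the rate.
\end{theorem}

The proof uses the following lemma. It says that a perturbation of the drift is only seen on the paths for which it can change the observation. Let $u$ be as in Lemma \ref{lem_cm}, with $\|u\|_{\mathcal H}=1$, and write $B=B^\perp+\xi u$, where $\xi\sim\mathcal N(0,1)$ is independent of $B^\perp$. We denote by $\P_F$ the law of $(F+B,\zeta)$, and by $d_{\rm H}$ the Hellinger distance.

\begin{lemma}\label{lem_info}
Let $S$ be a statistic and $E$ an event, both functions of $(Y,\zeta)$. Assume that, on each line $\{(y+zu,\zeta):z\in\R\}$, the complement of $E$ is a half-line (possibly empty or the whole line) on which $S$ is constant. Then, for $|\vartheta|\leqslant1$,
\[
d_{\rm H}^2(\P_F\circ S^{-1},\P_{F+\vartheta u}\circ S^{-1})\leqslant C\vartheta^2\big(\P_{F+2u}[E]+\P_{F-2u}[E]\big),
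\]
where $C$ is a universal constant.
\end{lemma}

\begin{proof}
Revealing $(B^\perp,\zeta)$ can only increase the Hellinger distance, so we argue conditionally on this pair. By symmetry, assume that the half-line is $\{z\leqslant x\}$, up to its endpoint, with $x\in[-\infty,\infty]$. Under $\P_{F+\vartheta u}$, the statistic $S$ is then a fixed function of $(\xi+\vartheta)\vee x$. The Fisher information of this censored variable is $J(x-\vartheta)$, where
\[
J(y):=\int_y^\infty z^2\varphi(z)dz+\frac{\varphi(y)^2}{\P[\xi\leqslant y]}
\]
and $\varphi$ is the standard normal density. We have $J\leqslant1$, and $J(y)\leqslant C(1+y)\varphi(y)$ for $y\geqslant0$. Hence $J(y)\leqslant C\P[\xi>y-1]$ for all $y$. The conditional squared Hellinger distance is therefore at most
\[
\vartheta^2\sup_{|\vartheta'|\leqslant1}J(x-\vartheta')\leqslant C\vartheta^2\P[\xi+2>x].
\]
The last probability is the conditional probability of $E$ under $\P_{F+2u}$. It remains to take expectations.
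\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
Fix a smooth function $\psi\geqslant0$, not identically zero, with compact support in $(0,1)$. Let $m$ be large, and let $\mathcal J$ be the set of the $I\in\mathcal I_m$ contained in $[(1+t_0)/2,1]$, so that $|\mathcal J|\geqslant cm$. Set $\psi_I:=\psi(m(\cdot-\inf I))$. For $\omega\in\{0,1\}^{\mathcal J}$, consider
\[
Q_\omega:=Q_*+\delta m^{-\beta-1}\sum_{I\in\mathcal J}\omega_I\psi_I'.
\]
For a small $\delta>0$, not depending on $m$, all these functions belong to $\mathcal Q_\beta$. Moreover, $\|Q_\omega-Q_{\omega'}\|_2^2$ is $c\delta^2m^{-2\beta-1}$ times the Hamming distance between $\omega$ and $\omega'$.

Assume that $\omega$ and $\omega'$ differ only at $I$. By Lemma \ref{lem_cm}, $\|\psi_I\|_{\mathcal H}=cm^H$. So, $F_{Q_{\omega'}}=F_{Q_\omega}+\vartheta u$, where
\[
u:=\psi_I/\|\psi_I\|_{\mathcal H},\qquad0\leqslant u\leqslant Cm^{-H}\qquad\text{and}\qquad|\vartheta|=c\delta m^{H-\beta-1}\leqslant1.
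\]
Take $S=(\tau,\zeta)$ and $E=\{\tau\in I\}$. Adding $zu$ to the path leaves it unchanged outside $I$, and is monotone in $z$ on $I$. So, the hypothesis of Lemma \ref{lem_info} holds. By \eqref{rep} and Lemma \ref{lem_M}.1, $\P_{F_{Q_\omega}\pm2u}[E]\leqslant C/m$. Hence the squared Hellinger distance for one copy is at most
\[
C\delta^2m^{2H-2\beta-3}.
\]
Take $m$ of order $N^{1/(2\beta+3-2H)}$, and $\delta$ so small that $N$ times this quantity is at most $1$. Assouad's lemma (see Tsybakov \cite{TSYBAKOV}, Theorem 2.12) bounds the minimax risk from below by $c\delta^2m^{-2\beta}$.
\end{proof}

\subsection{When all the crossing times are observed}

Assume now that, for each copy, we observe on which side of the barrier the path lies at all times:
\[
U_t^i:=\1_{Y_t^i\geqslant\zeta^i}\ ;\ t\in[0,1].
\]

\begin{theorem}\label{thm_sign}
Assume that $\zeta$ has a known positive density $g\in C^1(\R;\R)$, with $g$ and $g'$ bounded, and let $t_0=0$. For every $H\in(0,1)$ and $\beta\geqslant1$,
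\[
\inf_{\widetilde Q}\sup_{Q_0\in\mathcal Q_\beta}\E[\|\widetilde Q-Q_0\|_2^2]\asymp N^{-2\beta/(2\beta+2-H)},
\]
where the infimum is over all the estimators based on $U^1,\dots,U^N$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} Set $p_Q(t):=\E[G(F_Q(t)+B_t)]$, $\widehat p:=N^{-1}\sum_iU^i$ and
\[
\|f\|_{(m)}^2:=m^2\|f-\Pi_mf\|_2^2+m^{2-2H}\|f\|_2^2.
\]
Let $\widetilde Q$ minimize $\|\widehat p-p_Q\|_{(m)}$ on $\mathcal Q_\beta$. Since
\[
\P[U_t^1\neq U_s^1]\leqslant\|g\|_\infty\E[|Y_t-Y_s|]\leqslant C|t-s|^H,
\]
the equality in \eqref{haar} gives $\E[\|\widehat p-p_{Q_0}\|_{(m)}^2]\leqslant Cm^{2-H}/N$.

Let $Q_1,Q_2\in\mathcal Q_\beta$ and $h:=F_{Q_1}-F_{Q_2}$. Then $p_{Q_1}-p_{Q_2}=qh$, where
\[
q(t):=\int_0^1\E[g(F_{Q_2}(t)+vh(t)+B_t)]dv.
\]
We have $q\geqslant c$ and $|q(t)-q(s)|\leqslant C|t-s|^H$. By the equality in \eqref{haar} again, $m\|h-\Pi_mh\|_2\leqslant C\|qh\|_{(m)}$. So, by \eqref{interp} and the triangle inequality,
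\[
\E[\|\widetilde Q-Q_0\|_2^2]\leqslant C\Big(\frac{m^{2-H}}N+m^{-2\beta}\Big).
\]
Take $m=\lceil N^{1/(2\beta+2-H)}\rceil$.

\medskip\noindent
\textbf{Lower bound.} Repeat the proof of Theorem \ref{thm_lower} with $S=U^1$, and with $E$ the event that $Y-\zeta$ vanishes somewhere on the closure of $I$. Adding $zu$ does not change the path at the endpoints of $I$. So, along a given line, at most one of the events $\{Y<\zeta\text{ on }\overline I\}$ and $\{Y>\zeta\text{ on }\overline I\}$ can occur, and the hypothesis of Lemma \ref{lem_info} holds. Moreover,
\[
\P_{F_{Q_\omega}\pm2u}[E]\leqslant\|g\|_\infty\E\Big[\max_{\overline I}Y-\min_{\overline I}Y\Big]\leqslant Cm^{-H}.
\]
The squared Hellinger distance for one copy is now at most $C\delta^2m^{H-2\beta-2}$. Assouad's lemma concludes, with $m$ of order $N^{1/(2\beta+2-H)}$.
\end{proof}

The rate of Theorem \ref{thm_sign} is the complete path rate with $H/2$ in place of $H$. This agrees with Swanson's theorem \cite{SWANSON} that the median of many Brownian motions fluctuates locally like a fBm of parameter $1/4$. The three rates can all be written
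\[
N^{-2\beta/(2\beta+3-2H-d)},
\]
with $d=1$ for the complete path, $d=1-H$ for all the crossing times and $d=0$ for the first one. In each case, $d$ is the dimension of the set of times at which the observation locates the path.

\section{Application to differential equations driven by the fractional Brownian motion}\label{sec_appl}

Consider Equation \eqref{sde} with $H>1/2$, a known constant $\sigma>0$, and $X_0$ independent of $B$. Assume that $V$ is known and satisfies the regularity conditions of \cite{MARIE}, that is, $V\in C^2(\R;\R)$ with $V'$ and $V''$ bounded. Assume also that $V>0$ on an open interval which contains the paths of $X$ and a level $K$. By the change of variable formula for Young's integral,
\[
\int_{X_0}^{X_t}\frac{dx}{\sigma V(x)}=\int_0^t\frac{b_0(s)}\sigma ds+B_t.
\]
So, the first time at which $X\geqslant K$ is the time $\tau$ of \eqref{model}, with
\[
Q_0=\frac{b_0}\sigma\quad\text{and}\quad\zeta=\int_{X_0}^K\frac{dx}{\sigma V(x)}.
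\]
If Assumption \ref{ass} holds and $b_0/\sigma$ ranges over $\mathcal Q_\beta$, then $\sigma\widehat Q_N$ estimates $b_0$ at the minimax rate $N^{-2\beta/(2\beta+3-2H)}$. Lower barriers are handled by replacing $B$ with $-B$.

\subsection{Example 1: default times in a non-autonomous Black-Scholes model}

Let $dS_t=S_t(b_0(t)dt+\sigma dW_t)$ be the value of a firm, where $W$ is a Brownian motion independent of $S_0$ and $\sigma>0$ is known. The firm defaults at the first time at which $S_t\leqslant K$. By It\^o's formula, this is \eqref{model} with
\[
H=\frac12,\qquad Q_0=\frac\sigma2-\frac{b_0}\sigma\qquad\text{and}\qquad\zeta=\frac1\sigma\log\frac{S_0}K.
\]
Condition (R) holds when $S_0$ has a known lognormal distribution. From the default dates of $N$ independent firms, censored at time $1$, the minimax rate for $b_0$ is then $N^{-\beta/(\beta+1)}$ when $Q_0$ ranges over $\mathcal Q_\beta$.

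\subsection{Example 2: exceedance times of a non-autonomous fractional volatility}

Let $d\sigma_t=\sigma_t(\rho_0(t)dt+\upsilon dB_t)$ be the volatility process considered in \cite{MARIE}, with $H\in(1/2,1)$ and $\upsilon>0$ known. The first time at which $\sigma_t\geqslant K$ is the time $\tau$ of \eqref{model}, with $Q_0=\rho_0/\upsilon$ and $\zeta=\log(K/\sigma_0)/\upsilon$.

Assume that $\sigma_0$ is independent of $B$ with a known lognormal distribution, and that $\rho_0/\upsilon$ ranges over $\mathcal Q_\beta$. Then the minimax rate for $\rho_0$ is $N^{-2\beta/(2\beta+3-2H)}$ from the first exceedance times of $N$ independent copies, and $N^{-2\beta/(2\beta+2-H)}$ from their complete exceedance periods. The independence of the copies is part of these statements: dependent windows cut from a single path are not covered.

\begin{thebibliography}{99}
\bibitem{ANULOVA} Anulova, S.V. (1980). On Markov stopping times with a given distribution for a Wiener process. \emph{Theory Probab. Appl.} 25, 362--366.
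\bibitem{AGP} Aurzada, F., Guillotin-Plantard, N. and P\`ene, F. (2018). Persistence probabilities for stationary increment processes. \emph{Stochastic Process. Appl.} 128, 1750--1771.
\bibitem{BC} Black, F. and Cox, J.C. (1976). Valuing corporate securities: some effects of bond indenture provisions. \emph{J. Finance} 31, 351--367.
\bibitem{CCCS} Chen, X., Cheng, L., Chadam, J. and Saunders, D. (2011). Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. \emph{Ann. Appl. Probab.} 21, 1663--1693.
\bibitem{CGC} Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. \emph{Ann. Statist.} 48, 3336--3365.
\bibitem{CM} Comte, F. and Marie, N. (2021). Nonparametric estimation for i.i.d. paths of fractional SDE. \emph{Stat. Inference Stoch. Process.} 24, 669--705.
\bibitem{DDM} Denis, C., Dion-Blanc, C. and Martinez, M. (2021). A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. \emph{Bernoulli} 27, 2675--2713.
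\bibitem{EJ} Ekstr\"om, E. and Janson, S. (2016). The inverse first-passage problem and optimal stopping. \emph{Ann. Appl. Probab.} 26, 3154--3177.
\bibitem{HARGE} Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 415--440.
\bibitem{HW} Hull, J. and White, A. (2001). Valuing credit default swaps II: modeling default correlations. \emph{J. Derivatives} 8(3), 12--21.
\bibitem{MARIE} Marie, N. (2021). Nonparametric estimation for i.i.d. paths of a martingale driven model with application to non-autonomous financial models. arXiv:2110.15637.
\bibitem{MOLCHAN} Molchan, G.M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. \emph{Comm. Math. Phys.} 205, 97--111.
\bibitem{SHARP} Sharp persistence asymptotics for fractional Brownian motion (2026). Preprint, arXiv:2612.33510.
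\bibitem{SHEN} Shen, Y. (2018). Location of the path supremum for self-similar processes with stationary increments. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54, 2349--2360.
\bibitem{SWANSON} Swanson, J. (2007). Weak convergence of the scaled median of independent Brownian motions. \emph{Probab. Theory Related Fields} 138, 269--304.
\bibitem{TANAKA} Tanaka, H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9, 163--177.
\bibitem{TSYBAKOV} Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation.} Springer.
\bibitem{WANG} Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. \emph{Ann. Statist.} 24, 466--484.
\bibitem{ZS} Zucca, C. and Sacerdote, L. (2009). On the inverse first-passage-time problem for a Wiener process. \emph{Ann. Appl. Probab.} 19, 1319--1346.
\end{thebibliography}
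\end{document}
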